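# The limits of shrinkage in estimating weighted proportions

Claude

*Autonomous unpublished manuscript*

## Summary

The volume fraction carried by large particles is usually estimated by a weighted sample proportion, which Goldenshluger & Faraggi (2000) proposed to shrink towards zero. We determine how far shrinkage can go when the size class is an upper tail and the weight is continuous, increasing and unbounded, with finite mean. For fractions up to 1/2, deleting the largest particle gives a mean squared error within an absolute constant factor of that of any shrinkage rule, even one that knows the distribution. For fractions up to $1-\eta$, every estimator loses, at some distribution, a factor $\{2+o(1)\}\log(1/\eta)$ against the best value of the shrinkage parameter. Here the sample size tends to infinity and then $\eta\to0$. Deletion attains this bound, whereas the published data-driven rule loses a factor of order at least $1/\eta$. Under $p$th power loss, $p>1$, the optimal factor is asymptotic to $\{p\log(1/\eta)\}^k/k!$, where $k=\lceil p\rceil-1$, and it is attained by deleting $k$ particles.

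*Some key words:* Adaptation; Lower bound; Oracle inequality; Particle size distribution; Self-normalised importance sampling; Trimming.

## 1. Introduction

Consider a random sample $X_1,\ldots,X_n$ of diameters from a distribution $F$ on $(0,\infty)$. Fix a positive, continuous, increasing and unbounded weight $w$, and a nonempty Borel set $\Delta$ with nonempty complement $\Delta^c$. The weighted proportion and its standard estimator are
$$
T=T(F)=\frac{\int_\Delta w\,dF}{\int w\,dF},\qquad T_n=\frac{\sum_i w(X_i)I_\Delta(X_i)}{\sum_i w(X_i)} .
$$
For $w(x)=x^3$, $T$ is the share of the total volume held by particles with diameters in $\Delta$. In Monte Carlo work, $T_n$ is the self-normalised importance sampling estimator of a probability. Write $\alpha=F(\Delta)$, and let $N$ be the number of observations in $\Delta$. All distributions considered satisfy $\int w\,dF<\infty$ and $0<\alpha<1$.

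A single large particle can dominate $T_n$. For this reason Goldenshluger & Faraggi (2000) introduced the family
$$
\tilde T_{n,\kappa}=T_n\,\frac{N}{N+\kappa(1-N/n)}\qquad(\kappa\geqslant0),\tag{1}
$$
with the value zero when $N=0$. They approximated its mean squared error in terms of the asymptotic variance $\sigma_F^2=(\int w\,dF)^{-2}\int w^2(I_\Delta-T)^2dF$, and estimated the minimising $\kappa$ by
$$
\kappa_+=\frac{\hat\sigma^2N}{T_n^2(n-N)},
$$
where $\hat\sigma^2$ is the empirical version of $\sigma_F^2$. They left the best way of choosing $\kappa$ for further study. We ask how closely an estimator can match the best $\kappa$, and how much more could be gained by shrinking in some other way.

Similar questions have been studied for means. Searls (1966) showed that Winsorising at a level that depends on $F$ reduces mean squared error. Fuller (1991) and Rivest (1994) studied Winsorising only the largest observation of a skewed sample. Ionides (2008) and Koblents & Míguez (2015) truncate or transform importance weights. Orenstein (2018) selects a truncation level from a finite grid, and bounds the resulting error, with high probability, by a constant multiple of the best sum of bias and standard error. Dang et al. (2023) characterise the attainable error at a given confidence level, up to constants, for every distribution with a finite mean; see also Oliveira, Orenstein & Rico (2025) on the trimmed mean. The last three papers give deviation bounds for a linear functional. They do not determine the ratio of expected losses studied here, whose logarithmic growth arises from the random denominator of $T_n$.

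In this paper we find the cost of adaptation, with its exact leading constant. The lower bound holds for all estimators and uses only the competitors $\kappa=0$ and $\kappa\to\infty$. The matching upper bound holds against every rule that does not exceed $T_n$. Thus, to first order, competing with all shrinkage rules is no harder than competing with the two ends of (1). The estimator that attains the bound has no tuning parameter.

The formulation follows the ideal adaptation of Donoho & Johnstone (1994), although our oracle inequalities have no additive remainder. The lower bound is a constrained risk argument of the kind developed by Brown & Low (1996). The upper bound uses the scale of Klass (1980), and the familiar fact that sums of nonnegative variables have light lower tails.

Section 2 gives the lower bounds and §3 the estimator that attains them. Section 4 contains a numerical example and §5 a discussion. The theorems are proved in the Appendix.

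## 2. Lower bounds

### 2·1. *Two benchmarks*

Fix $p>1$ and put $k=\lceil p\rceil-1$. The risk of an estimator $S$ is $R(S,F)=E_F|S-T|^p$. We compare it with
$$
R_n^*(F)=\inf_{\kappa\geqslant0}R(\tilde T_{n,\kappa},F),\qquad D_n(F)=E_F(T-T_n)_+^p .
$$
Call $S$ a shrinkage rule if $S\leqslant T_n$. Every shrinkage rule has risk at least $D_n(F)$, even if it depends on $F$, and the rule $\min(T_n,T)$ gives equality. In particular,
$$
0<D_n(F)\leqslant R_n^*(F)\leqslant\min\{R(T_n,F),\,T^p+\alpha^n\},\tag{2}
$$
where the last inequality comes from $\kappa=0$ and $\kappa\to\infty$.

When $\Delta=[a,\infty)$, one also obtains a shrinkage rule by multiplying the weights by factors that decrease with diameter and then renormalising. Hence $D_n$ bounds the risk of self-normalised truncation, clipping and tempering as well, however these are tuned.

Our condition on the size class is
$$
L=\frac{\sup_{\Delta^c}w}{\inf_\Delta w}<\infty .\tag{3}
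$$
Equivalently, $\Delta$ contains a half-line and $w$ is bounded away from zero on $\Delta$. Continuity gives $L\geqslant1$, with equality for $\Delta=[a,\infty)$. In §5 we show that (3) is necessary for matching $D_n$.

### 2·2. *The cost of choosing* $\kappa$

Define
$$
\Lambda_p(\eta)=\frac{\{p\log(1/\eta)\}^k}{k!},
$$
so that $\Lambda_2(\eta)=2\log(1/\eta)$.

**Theorem 1.** *Assume* (3). *Then, as $\eta\to0$,*
$$
\liminf_{n\to\infty}\ \inf_S\ \sup_{F:\,T(F)\leqslant1-\eta}\frac{R(S,F)}{R_n^*(F)}\geqslant\{1+o(1)\}\Lambda_p(\eta),
$$
*where the infimum is over all estimators based on $n$ observations. The bound remains true if the supremum is restricted to two-point distributions with $\eta^{k/(p-k)}\leqslant T\leqslant1-\eta$.*

To compete with heavy shrinkage when $T$ is small, an estimator must almost ignore any $k$ large particles. It then fails on the rare samples that contain only $k$ such particles although $T$ is close to one.

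The proof uses the following distributions. Fix $x_0\in\Delta^c$ and $H>0$. For large $n$, choose $x_1\in\Delta$ with $w(x_1)=nHw(x_0)$, and put
$$
F_{n,\lambda}=(1-\lambda/n)\delta_{x_0}+(\lambda/n)\delta_{x_1}.\tag{4}
$$
For volume weights, $n=7500$ and $H=1$, the ratio of the two diameters is about 20. As $n\to\infty$, $N$ tends in distribution to a Poisson variable with mean $\lambda$, and
$$
T\to t(\lambda)=\frac{\lambda H}{1+\lambda H},\qquad T_n\to t(j)\quad\text{on }\{N=j\}.\tag{5}
$$

### 2·3. *The existing estimators*

**Proposition 1.** *Assume* (3) *and $p=2$. Let $S_n=\tilde T_{n,\kappa}$, with either a fixed $\kappa\geqslant0$ or $\kappa=\kappa_+$. There is a constant $C$, depending only on this choice, such that for all small $\eta$*
$$
\liminf_{n\to\infty}\ \sup_{F:\,\eta\leqslant T(F)\leqslant1-\eta}\frac{R(S_n,F)}{R_n^*(F)}\geqslant\frac1{C\eta}.
$$

*Proof.* For a sample from a two-point distribution with $N=1$, direct substitution gives
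$$
\kappa_+=\{n/(n-1)\}^2(1-T_n)^2.\tag{6}
$$
Take $H=1$ and $\lambda=2\eta$ in (4). By (2) and (5), $\limsup_n R_n^*\leqslant4\eta^2$. The event $N=1$ has limiting probability $2\eta e^{-2\eta}$. On it, $S_n$ tends to $1/(2+2\kappa)$ for fixed $\kappa$, and to $2/5$ for $\kappa_+$. The risk is therefore at least a constant multiple of $\eta$. □

## 3. The deletion estimator

### 3·1. *Construction*

For $n>k$, remove the $\min(N,k)$ largest of the observations in $\Delta$, and let $\hat T_n$ be the standard estimator computed from the rest. Under squared error loss, at most one particle is removed.

For half-lines, the same value results from removing the $k$ largest observations of the whole sample. One reduced sample therefore serves for every threshold and every $w$, and it yields a proper cumulative volume distribution.

### 3·2. *Oracle inequality*

The finite-sample bound is simplest when $n$ counts the particles that are kept.

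**Theorem 2.** *Assume* (3). *There is a constant $C$, depending only on $p$ and $L$, such that for every $n\geqslant1$ and every $F$,*
$$
R(\hat T_{n+k},F)\leqslant\left[\frac{\{p\ell+(p+k)\log(e+\ell)\}^k}{k!}+C\right]D_n(F),\qquad \ell=\log\frac1{1-T(F)} .
$$

No moment of $w(X_1)$ beyond the first is required. The next result uses the same sample size on both sides.

**Theorem 3.** *Assume* (3).

(a) *There is a constant $C$, depending only on $p$ and $L$, such that $R(\hat T_n,F)\leqslant CD_n(F)$ whenever $n>k$ and $T(F)\leqslant1/2$.*

(b) *As $\eta\to0$,*
$$
\limsup_{n\to\infty}\ \sup_{F:\,T(F)\leqslant1-\eta}\frac{R(\hat T_n,F)}{D_n(F)}\leqslant\{1+o(1)\}\Lambda_p(\eta).
$$

By (a), there is no sample size and no distribution with $T\leqslant1/2$ at which a shrinkage rule improves on deletion by more than a fixed factor. Since $D_n\leqslant R_n^*$, part (b) and Theorem 1 show that the minimax ratio is asymptotic to $\Lambda_p(\eta)$ for both benchmarks, and that $\hat T_n$ attains it.

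### 3·3. *Bounded third moment*

Goldenshluger & Faraggi (2000) prove uniform asymptotic efficiency over
$$
\mathscr F_w(c,\gamma)=\Big\{F:\ F\{(0,c]\}=0,\ \int w^3dF\leqslant\gamma\Big\}.
$$
On this class $0\leqslant T_n-\hat T_n\leqslant k\max_iw(X_i)/\{nw(c)\}$, and the right-hand side has mean $O(n^{-2/3})$ uniformly. Hence $\hat T_n$ shares the uniform efficiency of $T_n$.

The minimum over $\kappa$ of their approximation to the mean squared error is
$$
M_n(F)=\min_s\{s^2\sigma_F^2/n+(1-s)^2T^2\}=\frac{T^2\sigma_F^2}{nT^2+\sigma_F^2}.
$$
Against this target we obtain small explicit constants, without assuming (3).

**Theorem 4.** *Let $p=2$. Suppose that there are $x_0\in\Delta^c$ and $x_1\in\Delta$, both exceeding $c$, with $w(x_0)^3<\gamma$. Write $\rho_n(S)=\sup R(S,F)/M_n(F)$, the supremum being over $F\in\mathscr F_w(c,\gamma)$ with $0<\alpha<1$. Then*
$$
4/e\leqslant\liminf_{n\to\infty}\inf_S\rho_n(S)\leqslant\limsup_{n\to\infty}\rho_n(\hat T_n)\leqslant9/5 .
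$$
*In contrast, $\rho_n(\tilde T_{n,\kappa})\to\infty$ for every fixed $\kappa$ and for $\kappa=\kappa_+$.*

## 4. Numerical example

Keep two diameters fixed, and give probability $\lambda/n$ to the one in $\Delta$. After rescaling, the limiting problem is to estimate $\lambda$ from a Poisson count $N$, and $M_n$ becomes $\lambda^2/(1+\lambda)$. The standard, $\kappa_+$ and deletion estimators become $N$, $N^2/(N+1)$ and $(N-1)_+$, respectively.

Table 1. *Limiting ratio of mean squared error to $M_n$*

| $\lambda$ | Standard | $\kappa_+$ | Deletion |
|---|---|---|---|
| 0·01 | 101 | 25·9 | 1·51 |
| 0·1 | 11 | 3·43 | 1·56 |
| 1 | 2 | 1·38 | 1·79 |
| 5 | 1·2 | 1·26 | 1·42 |

Table 1 shows that deletion does not dominate its competitors. It accepts a moderate loss when several particles are expected in $\Delta$, and avoids an unbounded loss when they are rare. The entry at $\lambda=1$ shows that $9/5$ is almost exact for this estimator.

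## 5. Discussion

Condition (3) cannot be dropped from Theorem 3. If $L=\infty$, choose $x_0\in\Delta^c$ and $x_1\in\Delta$ with $w(x_0)/w(x_1)\to\infty$. Consider the two distributions on $\{x_0,x_1\}$ with $T=1/4$ and $T=1/2$. For fixed $n$, both produce the sample $(x_1,\ldots,x_1)$ with probability tending to one. Thus $D_n\to0$ under both, while no estimator can have vanishing risk under both.

The restriction $p>1$ marks the range in which shrinkage can give unbounded gains. Let $\Delta=[a,\infty)$ and $g(x)=nE[\{w(x)+\sum_{i\geqslant2}w(X_i)\}^{-1}]$. Then $g$ decreases, $\int wg\,dF=1$ and $ET_n=\int_\Delta wg\,dF$. Chebyshev's association inequality gives $ET_n\leqslant T$, and so $E|T_n-T|\leqslant2E(T-T_n)_+$. Under absolute error loss, no shrinkage rule gains more than a factor of two over $T_n$.

We have not determined the best constant in Theorem 3(a), or closed the gap between $4/e$ and $9/5$ in Theorem 4.

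## Appendix

### *Proofs*

**Proof of Theorem 1.** Fix $\theta\in(0,1)$, and put
$$
\nu=k/(p-k),\qquad H=\eta^{-\theta},\qquad\lambda_1=p\log H,\qquad\rho=\theta\lambda_1^k/k!=\theta^{k+1}\Lambda_p(\eta).
$$
Suppose that, for infinitely many $n$, some estimator has ratio at most $\rho$ on the restricted class. It suffices to derive a contradiction for all small $\eta$.

The count $N$ is sufficient in the family (4). By truncation and Jensen's inequality, we may take the estimators to be of the form $g_n(N)\in[0,1]$. Along a subsequence, $g_n(j)\to g(j)$ for every $j$. The binomial law of $N$ converges in total variation, so (2) and (5) give
$$
E_\lambda|g(N)-t(\lambda)|^p\leqslant\rho\min\{t(\lambda)^p,\ E_\lambda|t(N)-t(\lambda)|^p\}\tag{A1}
$$
whenever $\eta^\nu<t(\lambda)<1-\eta$. Here $N$ is Poisson with mean $\lambda$. For small $\eta$, both $\lambda_0=2\eta^\nu/H$ and $\lambda_1$ satisfy this restriction.

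At $\lambda_0$, retain only the term $N=k$ in (A1). This yields
$$
|g(k)-t(\lambda_0)|^p\leqslant e\,k!\,\rho\,(2\eta^\nu)^{p-k}H^k=O\{\rho\,\eta^{k(1-\theta)}\}.
$$
Hence $g(k)\to0$ as $\eta\to0$. Since $t(\lambda_1)\to1$, the left-hand side of (A1) at $\lambda_1$ is at least $\{1-o(1)\}e^{-\lambda_1}\lambda_1^k/k!$.

For $j\geqslant1$ we have $|t(j)-t(\lambda_1)|\leqslant H^{-1}|j^{-1}-\lambda_1^{-1}|$. Also $H^{-p}=e^{-\lambda_1}$. Therefore
$$
E_{\lambda_1}|t(N)-t(\lambda_1)|^p\leqslant e^{-\lambda_1}\big[1+E_{\lambda_1}\{|N^{-1}-\lambda_1^{-1}|^p;\,N\geqslant1\}\big]=e^{-\lambda_1}\{1+o(1)\}.
$$
It follows that $\rho\geqslant\{1-o(1)\}\lambda_1^k/k!$, which contradicts the definition of $\rho$. □

**Notation for Theorems 2 and 3.** Constants $C$ depend only on $p$ and $L$, and may change from line to line. Rescale $w$ so that $w\geqslant1$ on $\Delta$ and $w\leqslant L$ on $\Delta^c$. Put $\bar T=1-T$, $\mu=n\int w\,dF$ and
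$$
u_i=w(X_i)I_\Delta(X_i),\quad v_i=w(X_i)-u_i,\quad a_i=\frac{u_i}{\mu T},\quad b_i=\frac{v_i}{\mu\bar T}.
$$
Note that $n\alpha\leqslant\mu T$. The sums $A=\sum_{i\leqslant n}a_i$ and $B=\sum_{i\leqslant n}b_i$ have mean one, and
$$
Z\equiv(T-T_n)_+=\frac{T\bar T(B-A)_+}{TA+\bar TB}.\tag{A2}
$$
Let $\phi(x)=\min(x,x^2)$. Following Klass (1980), define $K>0$ by
$$
nE\phi\{(a_1+b_1)/K\}=1 .
$$
We shall repeatedly use the fact that $Ee^\xi\leqslant C$, with $C\geqslant1$, implies $\|\xi_+\|_r\leqslant Cr$ for all $r\geqslant1$. Part (iii) of the first lemma is a crude form of Klass's inequality.

**Lemma A1.** *We have*

(i) $n^{-1/2}\leqslant K\leqslant2$ *and* $K\geqslant\min(1,\mu^{-1/2})$;

(ii) $Ee^{(1-A)/K}\leqslant e$ *and* $Ee^{(1-B)/K}\leqslant e$;

(iii) $E(B-A)_+\geqslant K/12$.

*Proof.* (i) Since $\phi(x)\leqslant x$, we have $K\leqslant2$. The convex function $x^2/(1+x)$ lies below $\phi$, so Jensen's inequality gives $nK^2+2K\geqslant4$, whence $K\geqslant n^{-1/2}$. Finally, $a_1\geqslant1/\mu$ whenever $a_1>0$. Thus
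$$
1\geqslant nE\phi(a_1/K)\geqslant K^{-1}\min\{1,(\mu K)^{-1}\}.
$$

(ii) Use independence and $e^{-x}\leqslant1-x+\phi(x)$ for $x\geqslant0$.

(iii) Put $x_i=|b_i-a_i|/K=(a_i+b_i)/K$ and $s=E(\sum x_i^2)^{1/2}$. The variables $b_i-a_i$ are centred, so symmetrisation and Khintchine's inequality give
$$
E(B-A)_+=\tfrac12E|B-A|\geqslant Ks/(4\sqrt3).
$$
By exchangeability, and Jensen's inequality conditionally on $x_1$,
$$
s=nE\frac{x_1^2}{(\sum x_i^2)^{1/2}}\geqslant nE\frac{x_1^2}{x_1+(\sum_{i\geqslant2}x_i^2)^{1/2}}\geqslant nE\frac{x_1^2}{x_1+s}\geqslant\frac{nE\phi(x_1)}{1+s}=\frac1{1+s}.
$$
Hence $s\geqslant3/5$, which proves (iii). □

**Lemma A2.** *For every $n$, $F$ and $r\geqslant1$,*
$$
T\bar TK\leqslant CD_n^{1/p},\qquad\|Z\|_r\leqslant Cr\,\bar T^{-1}D_n^{1/p}.
$$

*Proof.* If $\mu\leqslant1/2$, then $\mathrm{pr}(N=0)\geqslant1-n\alpha\geqslant1/2$, so that
$$
D_n\geqslant T^p/2.\tag{A3}
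$$
Both claims then follow from $K\leqslant2$ and $Z\leqslant T$.

Let $\mu>1/2$, so that $K\geqslant(2\mu)^{-1/2}$. The variables $x_i=v_i/(2LK\mu)$ satisfy $0\leqslant x_i\leqslant1$ and $nEx_1^2\leqslant1$. From $e^x\leqslant1+x+x^2$ on $[0,1]$ we obtain
$$
E\exp\{\bar T(B-1)/(2LK)\}\leqslant e.\tag{A4}
$$

A change in $X_i$ that strictly increases $a_i$ cannot decrease $T_n$. Comparing $X_i$ with an independent copy shows that $\mathrm{cov}(Z,a_i)\leqslant0$, and hence $E(ZA)\leqslant EZ$. By (A4) and $K\leqslant2$, we have $\|\bar TB\|_{p/(p-1)}\leqslant C$. Lemma A1(iii), (A2) and Hölder's inequality now give
$$
T\bar TK/12\leqslant E\{Z(TA+\bar TB)\}\leqslant C\|Z\|_p ,
$$
which is the first claim.

Next,
$$
Z\leqslant2T\{(1-A)_++\bar T(B-1)_+\}.
$$
For $A\leqslant1/2$ this follows from $Z\leqslant T$. For $B>A>1/2$ it follows because the denominator in (A2) exceeds $1/2$. In the remaining case $Z=0$. Lemma A1(ii) and (A4) therefore give $\|Z\|_r\leqslant CrTK$, and the second claim follows from the first. □

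**Proof of Theorem 2.** Put $m=n+k$ and $q=k+1$, so that $q\geqslant p$ and $m\leqslant qn$. Write $\hat T=\hat T_m$, and let $N'$ be the number of $X_1,\ldots,X_m$ in $\Delta$. Then $\hat T=0$ unless $N'\geqslant q$. If $\mu\leqslant1/2$, (A3) gives
$$
R(\hat T,F)\leqslant T^p+(m\alpha)^q\leqslant T^p+(q\mu T)^q\leqslant CD_n .
$$
Assume henceforth that $\mu>1/2$.

*Underestimation.* By a quantile transformation, generate $X_i$ from independent uniform variables $U_i$ in such a way that $u_i$ is a nonincreasing function of $U_i$. Then $\hat T$ is the standard estimator computed after removing the $k$ observations with the smallest $U_i$; when $N'\leqslant k$ both estimators vanish. Summing over the possible sets of removed indices gives
$$
E(T-\hat T)_+^p=\binom mkE(Z^pU_*^k),\qquad U_*=\min_{i\leqslant n}U_i .\tag{A5}
$$

Write $U_*=1-e^{-\xi/n}$, where $\xi$ is standard exponential, and let
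$$
z=p\ell+(p+k)\log(e+\ell)\geqslant2k\geqslant2 .
$$
We always have $mU_*\leqslant q\xi$. On $\{\xi\leqslant z\}$, the inequality $1-e^{-y}\leqslant y/(1+y/2)$ gives $mU_*\leqslant mz/(n+z/2)\leqslant z$. Hence (A5) is at most
$$
\frac{z^k}{k!}D_n+CE(Z^p\xi^k;\,\xi>z).
$$
Apply Hölder's inequality with exponents $z$ and $z/(z-1)\leqslant2$. By the lack of memory of $\xi$ and Lemma A2,
$$
E(Z^p\xi^k;\,\xi>z)\leqslant\|Z\|_{pz}^p\,e^{1-z}\,\|z+\xi\|_{2k}^k\leqslant Cz^{p+k}e^{p\ell-z}D_n\leqslant CD_n .
$$
The last step uses $z\leqslant C(e+\ell)$. Thus
$$
E(T-\hat T)_+^p\leqslant(z^k/k!+C)D_n.\tag{A6}
$$

*Overestimation.* Let $A'$ be the sum of $a_1,\ldots,a_m$ without its $k$ largest terms, and let $B'=\sum_{i\leqslant m}b_i\geqslant B$. Then
$$
\hat T-T=\frac{T\bar T(A'-B')}{TA'+\bar TB'}.\tag{A7}
$$
We first show that $G=(A'-1)_++(1-B')_+$ satisfies $\|G\|_q\leqslant CK$. Lemma A1(ii) deals with the second term. For the first, put $y_i=(a_i-K)_+$, and let $Y$ be the sum of $y_1,\ldots,y_m$ without its $k$ largest terms. Then
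$$
A'\leqslant\sum_{i\leqslant m}\min(a_i,K)+Y.
$$
Using $e^x\leqslant1+x+x^2$ on $[0,1]$, and $nK\geqslant1$, we find
$$
E\exp\Big[K^{-1}\Big\{\sum_{i\leqslant m}\min(a_i,K)-1\Big\}\Big]\leqslant\exp\Big(\frac k{nK}+\frac mn\Big)\leqslant e^{2q}.
$$
Any sum of the $y_i$ that omits at most $k$ indices is at least $Y$. Summing over one index at a time therefore gives
$$
Y^q\leqslant\sum_{i_1,\ldots,i_q\ \text{distinct}}y_{i_1}\cdots y_{i_q}.
$$
By independence, $\|Y\|_q\leqslant mEy_1\leqslant mKE\phi(a_1/K)\leqslant qK$. This proves the bound on $G$.

If $B'\geqslant1/4$, then (A7) gives $(\hat T-T)_+\leqslant4T\bar TG$. The same inequality holds if $B'<1/4$ and $T\geqslant1/2$, because then $G\geqslant3/4$ and $\hat T-T\leqslant\bar T$.

There remains the event $B'<1/4$ when $T<1/2$. Here we use $(\hat T-T)_+\leqslant I(N'\geqslant q)$. Since $m-q=n-1$, a union bound gives
$$
\mathrm{pr}(N'\geqslant q,\,B'<1/4)\leqslant(m\alpha)^q\,\mathrm{pr}\Big(\sum_{i<n}v_i<\mu\bar T/4\Big)\leqslant2(q\mu T)^qe^{-\mu/(32L)} .
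$$
For $n\geqslant2$ the last step is Chernoff's bound, as the summands lie in $[0,L]$ and have total mean at least $\mu\bar T/2$. For $n=1$ it holds because $\mu\leqslant2L$. The right-hand side is at most $CT^q\mu^{-q/2}\leqslant C(T\bar TK)^q$.

In all cases, therefore, $\|(\hat T-T)_+\|_q\leqslant CT\bar TK$. Since $q\geqslant p$, Lemma A2 gives $E(\hat T-T)_+^p\leqslant CD_n$. Adding (A6) completes the proof. □

**Proof of Theorem 3.** An additional observation from $\Delta^c$ cannot increase the standard estimator, so $D_{n+1}\geqslant(1-\alpha)D_n$. Also $\alpha/(1-\alpha)\leqslant LT/\bar T$. For $T\leqslant1/2$ it follows that $D_{n-k}\leqslant(1+L)^kD_n$, and Theorem 2 gives (a).

For (b), it now suffices to show that $D_{n+1}\geqslant\{1-o(1)\}D_n$ uniformly over $1/2\leqslant T\leqslant1-\eta$, for fixed $\eta$. Take $n+1$ observations. Let $\pi_i$ be the share of the total weight carried by $X_i$, and let $Z_i$ be the value of $Z$ computed without $X_i$. Then $Z_i\leqslant(T-T_{n+1})_++\pi_i$, and convexity gives
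$$
Z_i^p\leqslant(T-T_{n+1})_+^p+p\pi_iZ_i^{p-1}.
$$
Summing over $i$ and taking expectations, we obtain
$$
D_n-D_{n+1}\leqslant\frac p{n+1}E\max_iZ_i^{p-1}.
$$
With $r=p+\log(n+1)$ we have $\|\max_iZ_i\|_r\leqslant e\|Z\|_r$. The two parts of Lemma A2, together with $K\geqslant n^{-1/2}$, now yield
$$
1-\frac{D_{n+1}}{D_n}\leqslant\frac{C(r/\eta)^{p-1}}{nD_n^{1/p}}\leqslant\frac{Cr^{p-1}}{\eta^pn^{1/2}}\to0.\qquad\square
$$

**Proof of Theorem 4.** *Lower bound.* Give mass $\lambda/n$ to $x_1$ and the rest to $x_0$. For fixed $\lambda$ and large $n$, this distribution belongs to the class. With $d=w(x_1)/w(x_0)$, we have $nT\to d\lambda$ and $n^2M_n\to d^2\lambda^2/(1+\lambda)$.

Suppose that $\rho_n(S_n)\leqslant\rho<\infty$ along a subsequence. As in the proof of Theorem 1, we may assume that $nS_n/d=g_n(N)$ and that $g_n\to g$ pointwise in $[0,\infty]$. For Poisson $N$, Fatou's lemma gives
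$$
E_\lambda\{g(N)-\lambda\}^2\leqslant\rho\lambda^2/(1+\lambda)\qquad(\lambda>0).
$$
Letting $\lambda\to0$ forces $g(0)=g(1)=0$. Taking $\lambda=1$ then gives $2/e\leqslant\rho/2$.

For fixed $\kappa$ the estimator (1) has $g(1)=1/(1+\kappa)$, and for $\kappa_+$ it has $g(1)=1/2$, by (6). Their ratios are therefore unbounded along every subsequence.

*Upper bound: removing the denominator.* We retain $u_i$, $v_i$, $\mu$ and $\bar T$, without rescaling $w$. Constants may now depend on $w(c)$, $\gamma$ and a fixed $\varepsilon\in(0,1)$. On the class,
$$
n/C\leqslant\mu\leqslant Cn,\quad\alpha\leqslant CT,\quad1-\alpha\leqslant C\bar T,\quad T\bar T/C\leqslant\sigma_F^2\leqslant C.
$$
In particular, $CM_n\geqslant\min(T^2,T\bar T/n)\geqslant T^2\bar T/n$. With $u_*=\max_iu_i$, write $\hat T_n-T=\Psi/W$, where
$$
\Psi=\bar T\Big(\sum u_i-u_*\Big)-T\sum v_i,\qquad W=\sum w(X_i)-u_* .
$$

Choose $\tau$ so that $\int\min(w,\tau)\,dF\geqslant(1-\varepsilon/2)\int w\,dF$ throughout the class. We have $W\geqslant\sum_{i\geqslant3}\min\{w(X_i),\tau\}-\tau$. By Hoeffding's inequality and symmetry, the event $W<(1-\varepsilon)\mu$ has probability at most $Ce^{-n/C}$, even conditionally on any two observations.

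The squared error is bounded both by $T^2+I(N\geqslant2)$ and by $\bar T^2+I(N<n)$. By union bounds, the event above contributes at most $Cn^2e^{-n/C}\min(T^2,\bar T)=o(M_n)$ to the risk. Since $\varepsilon$ is arbitrary, it suffices to prove that
$$
\limsup E\Psi^2/(\mu^2M_n)\leqslant9/5\tag{A8}
$$
along any sequence of distributions in the class for which $T$ converges.

If the limit of $T$ is positive, then $M_n\sim\sigma_F^2/n$. Moreover,
$$
E(\Psi+\bar Tu_*)^2=\mu^2\sigma_F^2/n\geqslant nT\bar T/C,\qquad E(\bar Tu_*)^2\leqslant\bar T^2(n\gamma)^{2/3}.
$$
The ratio in (A8) therefore tends to one.

If $T\to0$, then $\beta=1/(1-\alpha)\to1$. Write
$$
\Psi=\bar TJ-T\Big(\sum v_i-\mu\bar T\Big),\qquad J=\sum u_i-u_*-nEu_1 .
$$
The second term of $\Psi$ has second moment at most $CnT^2=o(\mu^2M_n)$. Also $\mu^2\sigma_F^2/n\geqslant\bar T^2nEu_1^2$ and $\mu T=nEu_1$. Thus (A8) follows if, for every $s$,
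$$
EJ^2\leqslant\tfrac95\beta^2\{s^2nEu_1^2+(1-s)^2(nEu_1)^2\}.\tag{A9}
$$

*Proof of* (A9). Let $N_y$ be the number of $u_i$ exceeding $y$, and let $\lambda_y=EN_y$. Then $J=\int_0^\infty e_y\,dy$, where $e_y=N_y-\lambda_y-I(N_y\geqslant1)$. For $y\geqslant z$, write $\lambda=\lambda_y=n\pi$ and $\lambda'=\lambda_z=n\pi'$, so that $\pi\leqslant\pi'\leqslant\alpha$. Expanding the product gives
$$
\begin{aligned}
E(e_ye_z)&=\lambda(1-\pi')\{1-(1-\pi)^{n-1}\}-\lambda(1-\pi')^n+\mathrm{pr}(N_y\geqslant1)\\
&\leqslant\lambda\,\mathrm{pr}(N_z\geqslant1)+\mathrm{pr}(N_y\geqslant2).
\end{aligned}
$$
The counts $N_y$ and $N_z$ are stochastically smaller than Poisson variables with means $x=\beta\lambda$ and $x'=\beta\lambda'$. Put
$$
h(x)=\{1-(1+x)e^{-x}\}/x,\qquad\psi(x)=1+(2+1/x)h(x).
$$
Since $(1+1/x)(1-e^{-x})=1+h(x)$, we obtain
$$
E(e_ye_z)\leqslant\frac{xx'}{1+x'}\{1+h(x')+(1+1/x')h(x)\}\leqslant\frac{xx'}{1+x'}\max\{\psi(x),\psi(x')\}.
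$$
For the last inequality, replace the smaller of $h(x)$ and $h(x')$ by the larger, and use $x\leqslant x'$. We show below that $\psi\leqslant9/5$. Hence
$$
E(e_ye_z)\leqslant\tfrac95\beta^2\frac{\lambda\lambda'}{1+\lambda'}\leqslant\tfrac95\beta^2\{s^2\min(\lambda_y,\lambda_z)+(1-s)^2\lambda_y\lambda_z\},
$$
and integration over $y$ and $z$ gives (A9).

Finally, $\psi(x)\leqslant9/5$ is equivalent to
$$
1+3x+2x^2-e^x(1+2x-4x^2/5)\geqslant0 .
$$
The Taylor coefficients of the left-hand side are positive from order four onwards. It is therefore at least $x^2f(x)$, where
$$
f(x)=\frac3{10}-\frac{11x}{30}+\frac{x^2}{40}+\frac{x^3}{24}+\frac{11x^4}{720}+\frac{31x^5}{8400}.
$$
The first two terms show that $f>0$ on $[0,4/5]$. On $[4/5,\infty)$, positivity follows from convexity, because $f(6/5)>1/125$ and $0<f'(6/5)<1/50$. □
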